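# Depth-induced Lottery Tickets: Pruning Whole Neurons of Narrow Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strong lottery ticket hypothesis asserts that a random network can be pruned into a prescribed target. Its proofs draw the required randomness from width, and when only whole neurons may be removed, shallow networks need very large width. We show that the randomness can be drawn from depth instead. Fix any ReLU target on $d$ inputs. A Gaussian ReLU network of depth $L$, polynomial in the target size and in $\log(1/\varepsilon)$, and of width $O(d^{3/2}+\sqrt d\log L)$ can with high probability be neuron-pruned to a uniform $\varepsilon$-approximation, up to the scale and offset of the output. The random network may therefore be far narrower than the target. The mask is computed in one forward sweep, in time polynomial in the network size. For targets of width $n$, we also remove the two output scalars, at width $\tilde O(n^{3/2})+O(\log(1/\varepsilon))$. Conversely, bounded depth forces width $\Omega(d^2\log(1/\varepsilon))$, and $d^{3/2}$ is the exact order of width at which pruning can keep a deep network well conditioned.

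**Keywords:** strong lottery tickets, neuron pruning, narrow networks, deep neural kernels, martingale concentration

## 1 Introduction

Large neural networks contain small subnetworks that perform well [1], sometimes without any training [2]. The strong lottery ticket hypothesis formalizes the second observation: a random *host* network should contain a subnetwork close to any given *target*. Malach et al. [3] proved this for the pruning of individual weights. Later work reduced the width overhead to a logarithmic factor [4, 5] and the depth overhead to one layer [6].

These constructions all rely on width, and their hosts are wider than their targets. The cost is greater for *neuron pruning*, which actually shrinks the weight matrices. In two-layer hosts it is equivalent to a random feature model [3], and so inherits exponential lower bounds [7]. Even a single bias-free target neuron requires width of order at least $1/\varepsilon$ [8]. The structured tickets of [9] use polynomially wider convolutional hosts. These results leave open a basic question: *can depth replace width in the lottery, even when only neurons are pruned?*

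Neural kernel theory suggests an approach. Zhang et al. [10] and Tian et al. [11] regard layers separated by a distance $\hbar$ as a weakly dependent sequence. They then invoke a central limit theorem along depth in place of the usual one along width.

Carrying this idea over to pruning meets two obstacles. (1) A retained neuron keeps all its random weights. A layer of width $m$ offers only $m$ bits of control, and there is no evident way to make it even copy its input. (2) Products of random matrices lose conditioning exponentially fast, so additional layers tend to destroy the information they should process.

In this paper, we overcome both obstacles by using the mask to steer the kernel of the hidden layers. On $n$ features, choosing $k$ neurons can move the kernel by about $n^{-1/2}$ in spectral norm, in any direction. Sampling noise moves it by about $\sqrt{n/k}$, which may be much more. Over a block of $\hbar$ layers, however, the chosen moves add linearly, while the noise adds at the central limit rate $\sqrt\hbar$. For $\hbar\approx\sqrt n$ and $k\gg n^{3/2}$, control wins. We take the viewpoint from [10, 11] but use none of their theorems. Table 1 compares the results.

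| Result | Pruned objects | Host width | Host depth $L$ |
|---|---|---|---|
| Malach et al. [3] | weights | $\mathrm{poly}(n,\ell,1/\varepsilon)$ | $2\ell$ |
| Pensia et al. [4] | weights | $O(n\log(n\ell/\varepsilon))$ | $2\ell$ |
| Theorem 3 (lower bound) | neurons | $\Omega(d^2\log(1/\varepsilon))$ | bounded |
| Theorem 1(b) | neurons | $O(n^{3/2}+\sqrt n\log L+\log(1/\varepsilon))$ | $\tilde O(n^{3/2}\ell)$ |
| Theorem 2† | neurons | $O(d^{3/2}+\sqrt d\log L)$ | $\mathrm{poly}(n,\ell,\log(1/\varepsilon))$ |

*Table 1. Targets have $d$ inputs, width $n$ and depth $\ell$. The failure probability is constant, and $\tilde O$ hides powers of $\log(n\ell/\varepsilon)$. † The output scale and offset are free.*

The paper makes three contributions.

- **Existence of Depth-induced Tickets.** Neuron pruning succeeds at width about $n^{3/2}$, and an efficient algorithm finds the mask (Theorem 1).
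- **Hosts Narrower than Their Targets.** The width can be tied to the input dimension, with only logarithmic dependence on the size of the target (Theorem 2).
- **Limits on Depth and Width.** No host of bounded depth achieves such widths (Theorem 3). The exponent $3/2$ is a sharp threshold for conditioning (Theorem 4).

Section 2 fixes the setting, Section 3 presents the results, and Section 4 concludes. The appendices contain the remaining proofs.

## 2 Preliminaries

This section sets up notation, recalls how width produces tickets, and describes the host.

### 2.1 Notations

Let $X$ be the unit ball of $\mathbb R^d$, let $\phi(t)=\max(t,0)$, and let $\varepsilon,\delta\in(0,1/2)$. We write $\|\cdot\|$ for the Euclidean and spectral norms. The letters $C,c$ denote positive absolute constants that may change from line to line. For positive definite matrices, $G\asymp\Gamma$ means $\Gamma/2\preceq G\preceq2\Gamma$. Feature vectors are indexed from $0$, and we write $g=(g_0,g')$.

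**Definition 1.** For $n\ge d+1$, the class $\mathcal F(n,\ell)$ consists of the functions
$$F(x)=\langle a,\phi(U^\ell\cdots\phi(U^1\bar x))\rangle,\qquad \bar x=(1,x)/\sqrt2,$$
with at most $n$ neurons per layer and $\|a\|,\|U^i\|\le1$.

This normalization follows [4]. Every ReLU network with biases is a positive multiple of such a function, since one extra neuron per layer can carry the constant.

### 2.2 Width-induced Lottery Tickets

Subset sums of $O(\log(1/\varepsilon))$ random numbers approximate every number in a fixed interval [12]. Weight pruning exploits this by placing that many parallel paths behind each target weight [4]. A neuron mask cannot treat target weights separately, because each of its bits switches a whole row and column.

### 2.3 Host Architecture

The host has width $m$ and depth $L$:
$$z^0=(1,x/\sqrt d),\qquad z^l=D^l\phi(W^lz^{l-1}),\qquad f_D(x)=\langle v,z^L\rangle. \tag{1}$$
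All entries of $W^1,\dots,W^L,v$ are independent $\mathcal N(0,\nu)$. The mask $D$ consists of diagonal $0/1$ matrices. The constant coordinate supplies biases to the first layer, and later layers have none.

**Definition 2.** A mask is an **$\varepsilon$-ticket** for $F$ if $\sup_X|\alpha f_D+\gamma-F|\le\varepsilon$ for some $\alpha,\gamma\in\mathbb R$. It is **pure** if this holds with $\alpha=1$ and $\gamma=0$.

By homogeneity, the variance $\nu$ matters only for pure tickets.

**Definition 3.** A **state** is a factorization $z(x)=A\psi(x)$ of the retained activations of a layer. Here $A$ is injective, and the features $\psi:X\to\mathbb R^r$ satisfy $\psi_0\ge1/2$ and $\|\psi\|\le5$. The **Gram matrix** of the state is $G=A^\top A$. A positive definite matrix $G$ is **safe** if
$$\tau(G):=(\operatorname{tr}G-G_{00})/G_{00}\le\rho,$$
where $\rho$ is the small absolute constant of Lemma 1.

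The kernel of the layer is $\psi(x)^\top G\psi(x')$. The features need not be linearly independent. Safe matrices form a convex cone.

Suppose $\nu=1/k$. Given the earlier layers, each neuron of the next layer has preactivation $k^{-1/2}\langle g,\psi(x)\rangle$, with independent *coefficient vectors* $g\sim\mathcal N(0,G)$. If $g$ lies in
$$\mathcal K=\{g:g_0\ge10\|g'\|\},$$
then this preactivation is nonnegative on $X$, and $\phi$ leaves it unchanged. Retaining $k$ such neurons therefore preserves $\psi$ exactly and produces the Gram matrix
$$G_{\rm new}=\frac1k\sum_{j=1}^kg^{(j)}g^{(j)\top}. \tag{2}$$

## 3 Main Results

We first construct tickets, then reduce their width, and finally prove the lower bounds.

### 3.1 Existence of Depth-induced Tickets

**Theorem 1 (Existence).** *Fix $F\in\mathcal F(n,\ell)$, and suppose that the host (1) satisfies*

1. $m\ge C\sqrt n\,(n+\log(L/\delta))$,
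2. $L\ge Cn^{3/2}\ell\log^2(m\ell/(\varepsilon\delta))$.

*(a) With probability at least $1-\delta$, the host contains an $\varepsilon$-ticket for $F$, and a randomized algorithm finds it. The algorithm visits the layers once, in order, and uses $\mathrm{poly}(m,L)$ real arithmetic operations.*

*(b) Suppose also that $m\ge C\log(1/\varepsilon)\log(1/\delta)$, and that $\nu=1/k$ for an integer $k$ with $C\sqrt n(n+\log(L/\delta))\le k\le m/C$. Then a pure $\varepsilon$-ticket exists with probability at least $1-\delta$.*

In part (a), accuracy is paid for by depth. It affects the width only through $\log L$, hence only through $\log\log(1/\varepsilon)$.

The proof rests on four lemmas, which share the following conventions.

- We have $\nu=1/k$, $k\ge C\sqrt n(n+\log(L/\delta))$ and $m\ge Ck$. In part (a), homogeneity lets us arrange this.
- States have $r\le2n+4$ features.
- We put $\eta=1/250$ and $\hbar=\lceil6\sqrt{2n+4}/\eta\rceil$, and $\omega\le k^{-4}$ is a precision parameter.
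- A step is *reliable* if, given the earlier layers, it fails with probability at most $\delta/(4L)$ per layer that it uses.

**Lemma 1 (One layer).** *There is an absolute constant $\rho\in(0,10^{-2})$ with the following property. Let $G\succ0$ satisfy $\tau(G)\le9\rho$, and let $H$ be symmetric with $\|G^{-1/2}HG^{-1/2}\|_F\le\eta$. Then some $\pi:\mathbb R^r\to[0,1]$ vanishes outside $\mathcal K$ and satisfies, for $g\sim\mathcal N(0,G)$,*
$$\mathbb E\,\pi(g)=\tfrac14,\qquad \mathbb E[\pi(g)gg^\top]=\tfrac14(G+H).$$

Accepting each neuron with probability $\pi(g)$ thus gives the update (2) a drift $H$. The proof is in Appendix A.

**Lemma 2 (One block).** *Let the current Gram matrix satisfy $G\asymp\Gamma$ with $\Gamma$ safe, and let $\Gamma'\asymp\Gamma$. Suppose that either $\hbar\le h\le2\hbar$, or $h=1$ and $\Gamma'=G$. Then the next $h$ layers can be pruned reliably so that $\psi$ is unchanged and the new Gram matrix is $\asymp\Gamma'$.*

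Lemma 2 is where cancellation along depth enters. Since the error is relative and does not accumulate between blocks, repeated halving gives exponential precision.

**Lemma 3 (Steering).** *Let the current Gram matrix $G$ be safe. Let $N$ have $r$ columns and at most $k$ rows, with $N^\top N$ safe. Suppose both $G$ and $N^\top N$ have spectrum in $[\omega^3,\omega^{-3}]$. Then any prescribed number of layers exceeding $C\hbar\log(1/\omega)$ can be pruned reliably so that the last has activations*
$$z=QN\psi,\qquad Q^\top Q\asymp I.$$

Both lemmas are proved in Appendix B.

One choice of $N$ will be used repeatedly. Let $u$ denote the last feature and put $\beta=\sqrt\rho/10$. Let $N_*$ be the matrix with $N_*\psi=(\psi_0,\beta u,\omega\psi)$. After steering to $N_*$, each neuron of the next layer has preactivation
$$k^{-1/2}\big(\xi_0\psi_0+\beta\xi_1u+\omega\langle\tilde\xi,\psi\rangle\big),\qquad \xi=(\xi_0,\xi_1,\tilde\xi)\sim\mathcal N(0,Q^\top Q). \tag{3}$$
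Every neuron now sees essentially the single feature $u$, with a random threshold.

Call a state *resting* if $r=2n+2$, $\|\psi\|\le3$, and $G$ is safe with spectrum in $[k^{-6},k]$.

**Lemma 4 (One round).** *The first layer can be pruned reliably to a resting state with features $(1,x,0,\dots,0)$.*

*Moreover, start from any resting state, and let $M\in\mathbb R^{r\times(r+2)}$ have first row $e_0^\top$ and $\|M\|\le6$. Then $O(\hbar\log(1/\omega))$ layers can be pruned reliably to give features $\psi^{\rm new}$ with*
$$\sup_X\|\psi^{\rm new}-M(\psi,p_+,p_-)\|\le k^4\omega,\qquad p_\pm=\phi(\pm u-t_\pm\psi_0),$$
*for some numbers $t_\pm\in[0,1/2]$. The result is a resting state whenever $\psi^{\rm new}_0\ge1/2$ and $\|\psi^{\rm new}\|\le3$.*

Lemma 4 provides an accurate linear update and two ReLUs whose thresholds we cannot choose. Its proof is in Appendix C.

**Finishing the Proof of Theorem 1.** Write $\psi=(\psi_0,y,\hat y,u)$ with $y,\hat y\in\mathbb R^n$, and pad the target matrices to size $n\times n$. Set
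$$R=\lceil C_1\log(m\ell/(\varepsilon\delta))\rceil,\qquad \omega=2^{-R}12^{-(R+2)}k^{-4},$$
where $C_1$ is a large constant. Prune the first layer by Lemma 4, and use one round to set $y\leftarrow\bar x$.

*Step 1. One target neuron.* For any $t_\pm\in[0,1/2]$, the quantity $u-p_++p_-$ is $u$ clipped to $[-t_-\psi_0,t_+\psi_0]$. Checking the three ranges of $u$ gives
$$\phi(u)=p_++\tfrac12\phi(u^{\rm new}),\qquad u^{\rm new}:=2(u-p_++p_-),\qquad |u^{\rm new}|\le\psi_0. \tag{4}$$
To compute the neuron with weight row $U_j$, perform the following $R+2$ rounds.

- Set $u\leftarrow\langle U_j,y\rangle$.
- For $i=0,\dots,R-1$, set $\hat y_j\leftarrow\hat y_j+2^{-i}p_+$ and $u\leftarrow u^{\rm new}$.
- Set $u\leftarrow0$.

Each update has $\|M\|\le6$. By (4), error-free rounds would add $\phi(\langle U_j,y\rangle)$ to $\hat y_j$, up to an error of $2^{-R}\psi_0$, whatever the thresholds are.

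With its realized thresholds fixed, each error-free round is $12$-Lipschitz in $\psi$. The errors of Lemma 4 therefore contribute at most $12^{R+2}k^4\omega=2^{-R}$. Measured from its actual starting features, the whole subroutine has error at most $4\cdot2^{-R}$.

*Step 2. The whole target.* Run Step 1 for $j=1,\dots,n$, and then set $(y,\hat y)\leftarrow(\hat y,0)$. During these subroutines $y$ drifts by $O(n2^{-R})$. Together they implement $y\leftarrow\phi(Uy)$ with error $O(n^22^{-R})$.

Target layers are $1$-Lipschitz, so their errors add. After $\ell$ target layers and a final round $u\leftarrow\langle a,y\rangle$, we have on $X$
$$|u-F|+|\psi_0-1|\le Cn^2\ell\,2^{-R}. \tag{5}$$

The same estimates hold inductively at intermediate rounds. They show that $\psi_0$ stays close to $1$, and that each of $|\psi_0|,\|y\|,\|\hat y\|,|u|$ is at most $1+Cn^2\ell2^{-R}$. For $\hat y$, we use that the partial sums in (4) lie between $0$ and $\phi(\langle U_j,y\rangle)$. Hence every round starts from a resting state.

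There are $O(n\ell R)$ rounds of $O(\sqrt nR)$ layers each, which condition 2 allows. Use all the remaining layers to steer to $N_*$. The total failure probability so far is at most $\delta/4$.

*Step 3. The output.* The output $f_D$ now has the form (3). With probability at least $1-\delta/2$, we have $|\xi_1|\ge\delta/4$ and $\|\xi\|\le k$. Then (5) gives
$$\Big|\frac{\sqrt k f_D-\xi_0}{\beta\xi_1}-F\Big|\le\frac{Ck}{\delta}\,n^2\ell\,2^{-R}\le\varepsilon .$$
This proves existence in part (a). Appendices A–C verify that each step runs in polynomial time. Part (b) changes only the last layer and is completed in Appendix D. ∎

**Discussions on Theorem 1.** The construction never searches for a neuron with prescribed weights. It shapes the kernel until a typical neuron is useful. Viewing the kernel as a Markov chain in depth is standard [13], and biasing a random stream by rejection is familiar from online thinning [14]. What makes them work here is the Frobenius-norm control of Lemma 1, combined with the cancellation in Lemma 2.

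### 3.2 Hosts Narrower than Their Targets

Theorem 1 tolerates exponentially small $\varepsilon$ at polynomial depth and almost no extra width. It can therefore be applied to narrow networks that compute with many digits.

**Theorem 2 (Width from the Input Dimension).** *Fix $F\in\mathcal F(n,\ell)$ with $n$ arbitrary, and suppose that*

1. $m\ge C\sqrt d\,(d+\log(L/\delta))$,
2. $L\ge\big(n\ell\log(m/(\varepsilon\delta))\big)^C$.

*Then, with probability at least $1-\delta$, the host contains an $\varepsilon$-ticket for $F$, and one is found in $\mathrm{poly}(m,L)$ operations.*

For fixed $d$ and $\delta$, the required width is $O(\log(n\ell)+\log\log(1/\varepsilon))$.

The proof, in Appendix E, first replaces $F$ by a network of width $O(d)$. That replacement uses the digit packing of Vardi et al. [15]. A median over shifted grids, in the spirit of [16], makes it uniformly accurate.

### 3.3 Limits on Depth and Width

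**Theorem 3 (Depth Is Necessary).** *Let $d\ge2$ and $\varepsilon\le c/d^2$. Suppose that each $F\in\mathcal F(d+1,1)$ has an $\varepsilon$-ticket with probability at least $1/2$. Then*
$$m\ge d,\qquad mL\ge(d-1)^2\log_2\frac{c}{d^2\varepsilon}-1,\qquad L\le1+2^{m^2}.$$

The middle bound is a counting argument like that of [4]. For small $\varepsilon$, it shows that every construction with bounded depth overhead needs width $\Omega(d^2\log(1/\varepsilon))$. The last two bounds together give $m=\Omega(\sqrt{\log\log(1/\varepsilon)})$, so the width cannot be entirely independent of $\varepsilon$. The proof is in Appendix F.

Let $\kappa(x)$ be the ratio of the largest to the $d$-th singular value of the Jacobian of $x\mapsto z^L(x)$. It is infinite if the rank is below $d$.

**Theorem 4 (Threshold for Conditioning).** *Let $d\ge2$.*

*(a) Suppose $m\ge C\sqrt d(d+\log(L/\delta))$ and $L\ge C\sqrt d\log m$. With probability at least $1-\delta$, some mask has $\kappa\le2$ throughout $X$.*

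*(b) Suppose $m\le d^{3/2}/16$. With probability at least $1-e^{-mL}$, every mask has $\kappa(x)\ge\exp(dL/(16m))$ for almost every $x$.*

*Proof.* (a) Take $n=d+1$ and $\omega=k^{-4}$. Prune the first layer by Lemma 4, and then steer to $N=\operatorname{diag}(1,k^{-1}I)$. The Jacobian is $k^{-1}$ times $d$ columns of $Q$, and $Q^\top Q\asymp I$.

(b) Almost everywhere, the Jacobian is a multiple of $J=E^LW^L\cdots E^1\tilde W^1$. Here $\tilde W^1$ omits the bias column, and the $E^l$ are diagonal $0/1$ matrices. Fix one of the $2^{mL}$ sequences $(E^l)$. We may assume that its ranks $k_l$ are all at least $d$, and that $\nu=1$.

Following Newman [17], apply the QR decomposition layer by layer. Let $T$ be the triangular factor of $J$. Rotation invariance gives
$$T_{ii}^2=\prod_{l=1}^L\chi^2_{k_l-i+1},$$
with all the chi-square variables independent. Put $q=\lfloor d/2\rfloor$ and $s=d-q$. Each $|T_{ii}|$ lies between the extreme singular values of $J$, so
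$$\kappa^{-2q}\le\prod_{i\le q}T_{i+s,i+s}^2/T_{ii}^2 .$$

Let $s<j\le m$, $\theta=s/4$ and $\mu=j/2-\theta$. In terms of Euler's gamma function,
$$\mathbb E\big(\chi^2_{j-s}/\chi^2_j\big)^\theta=\frac{\Gamma(\mu)^2}{\Gamma(\mu-\theta)\Gamma(\mu+\theta)}\le e^{-s^2/(8m)},$$
because $(\log\Gamma)''(t)\ge1/t\ge2/m$ on $(0,m/2]$. Thus $\mathbb E\kappa^{-qs/2}\le e^{-Lqs^2/(8m)}$.

Since $qs^2\ge d^3/8\ge32m^2$, Markov's inequality yields
$$\mathbb P\big(\kappa\le e^{Ls/(8m)}\big)\le e^{-Lqs^2/(16m)}\le e^{-2mL}.$$
A union bound over the sequences, together with $s\ge d/2$, finishes the proof. ∎

**Discussions on the Limits.** Theorem 4(b) covers all masks, including those chosen with knowledge of the whole host. The exponent $3/2$ in the steering lemma therefore cannot be improved. Theorem 4(b) does not exclude tickets whose hidden layers are exponentially ill conditioned.

## 4 Conclusions and Prospects

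Depth can replace width as the source of strong lottery tickets, even when only whole neurons are removed. Width about $d^{3/2}$ and polynomial depth suffice for any target, and the mask can be computed efficiently.

The results have several limitations. The target is fixed before the host is drawn. The analysis assumes exact arithmetic, and its absolute constants are very large, so we make no empirical claims. The efficient algorithm needs the two output scalars, and pure tickets need a variance that is a large constant multiple of $1/m$ or more.

The main remaining question is the least width for arbitrary tickets of polynomial depth. Our bounds place it between $d$ and about $d^{3/2}$. It would also be useful to know whether one narrow host contains all targets simultaneously.

## Appendix A. Proof of Lemma 1

Let $\mathcal E=\mathcal K\cup(-\mathcal K)$. For $t>0$,
$$\mathbb P(g\notin\mathcal E)\le\mathbb P\big(|g_0|\le t\sqrt{G_{00}}\big)+\mathbb P\big(10\|g'\|>t\sqrt{G_{00}}\big)\le t+900\rho/t^2 .$$
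Take $t=\rho^{1/3}$, and fix $\rho$ so small that this bound is at most $\eta^2$.

Let $\mathcal Q\subset L^2(\mathcal N(0,G))$ be the space of even polynomials of degree at most two, and let $\Pi$ be the orthogonal projection onto it. Gaussian hypercontractivity gives $\|q\|_4\le3\|q\|_2$ on $\mathcal Q$. With $\tilde g=G^{-1/2}g$ and $\tilde H=G^{-1/2}HG^{-1/2}$, define
$$q_*=\tfrac14(\tilde g^\top\tilde H\tilde g-\operatorname{tr}\tilde H).$$
Then $\mathbb Eq_*=0$, $\mathbb E[q_*gg^\top]=H/2$ and $\|q_*\|_2\le\eta/2$.

For $q\in\mathcal Q$, put
$$\pi_q=\mathbf 1_{\mathcal E}\cdot\operatorname{clip}_{[0,1]}(\tfrac12+q),\qquad \Delta(q)=\tfrac12+q-\pi_q,\qquad \mathcal T(q)=q_*+\Pi\Delta(q).$$
Suppose $\|q_1\|_2,\|q_2\|_2\le2\eta$. Then $|\Delta(q_1)-\Delta(q_2)|\le|q_1-q_2|\mathbf 1_B$, where
$$B=\mathcal E^c\cup\{|q_1|>\tfrac12\}\cup\{|q_2|>\tfrac12\},\qquad\mathbb P(B)\le33\eta^2 .$$
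By Hölder's inequality,
$$\|\mathcal T(q_1)-\mathcal T(q_2)\|_2\le3(33\eta^2)^{1/4}\|q_1-q_2\|_2\le\tfrac12\|q_1-q_2\|_2 .$$
Also $\|\mathcal T(0)\|_2\le\eta/2+\eta/2$. Hence $\mathcal T$ is a contraction of the ball of radius $2\eta$ into itself.

Its fixed point satisfies $\Pi\pi_q=\frac12+q_*$. Therefore $\mathbb E\pi_q=\frac12$ and $\mathbb E[\pi_qgg^\top]=\frac12(G+H)$. Since $\pi_q$ is even, $\pi=\pi_q\mathbf 1_{\mathcal K}$ has half of each moment. ∎

*Computation.* Each iteration of $\mathcal T$ needs $O(r^2)$ Gaussian expectations of bounded variance. Estimate them by medians of means, and project onto the ball after each iteration. In $\mathrm{poly}(m)$ time, this gives the acceptance probability and the whitened second moment to accuracy $k^{-2}$, except with probability $\delta/(16L)$.

## Appendix B. Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Put $H=(\Gamma'-G)/h$. Let $G_t$ be the Gram matrix after $t$ layers, and define
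$$Z_t=\Gamma^{-1/2}(G_t-G-tH)\Gamma^{-1/2}.$$
Stop the process if $\|Z_t\|>1/4$.

Before stopping, $G+tH\asymp\Gamma$ implies $\Gamma/4\preceq G_t\preceq9\Gamma/4$. Thus $\tau(G_t)\le9\rho$. Moreover, either $H=0$ or
$$\|G_t^{-1/2}HG_t^{-1/2}\|_F\le6\sqrt r/h\le\eta .$$
So Lemma 1 applies to $G_t$ and $H$. Accept neurons independently with probability $\pi(g)$, and retain the first $k$ accepted.

In an infinite list of candidates, the accepted vectors are independent, with density $4\pi\le4$ relative to $\mathcal N(0,G_t)$ and second moment $G_t+H$. The first $k$ of them occur among the first $8k$ candidates except with probability $e^{-ck}$.

Fix a unit vector $w$. By (2), $k\,w^\top Z_tw$ is a sum of at most $2\hbar k$ martingale differences. Each is a centered copy of $\langle w,\Gamma^{-1/2}g\rangle^2$. By the density bound, its conditional moment generating function is at most $e^{C\lambda^2}$ for $|\lambda|\le c$. The maximal inequality for the exponential supermartingale, with $\lambda=\pm c/\hbar$, gives
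$$\mathbb P\big(\max_t|w^\top Z_tw|>1/16\big)\le2e^{-ck/\hbar}$$
for the stopped process.

Apply this on a $1/4$-net of the sphere with at most $9^r$ points. We obtain $\max_t\|Z_t\|\le1/8$, except with probability
$$2\cdot9^re^{-ck/\hbar}+2\hbar e^{-ck}\le\delta/(16L).$$
On this event the process never stops. Finally, $\pm(G_h-\Gamma')\preceq\Gamma/4\preceq\Gamma'/2$, so $G_h\asymp\Gamma'$.

The approximate rule of Appendix A has density at most $5$ and adds a bias of at most $C\hbar/k^2\le1/8$ to $Z_t$. The argument therefore covers it too. ∎

**Proof of Lemma 3.** Put $\Gamma=N^\top N$ and $J=\lceil6\log_2(1/\omega)\rceil$. Consider the sequence
$$G,\quad G+2^{-J}\Gamma,\ \dots,\ G+\tfrac12\Gamma,\quad G+\Gamma,\quad\tfrac12G+\Gamma,\ \dots,\ 2^{-J}G+\Gamma,\quad\Gamma .$$
All its terms are safe, and consecutive terms are related by $\asymp$. Apply Lemma 2 along the sequence, repeating $\Gamma$ to use any surplus layers.

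The final state has $A^\top A\asymp N^\top N$. Define $Q$ on the range of $N$ by $QN=A$. Extend it isometrically from the orthogonal complement of that range into the orthogonal complement of the range of $A$. This is possible because $N$ has at most $k$ rows, and it gives $Q^\top Q\asymp I$. ∎

## Appendix C. Proof of Lemma 4

**The first layer.** Here $\psi=(1,x)$ and $g\sim\mathcal N(0,\operatorname{diag}(1,I/d))$. Put $T=4/\sqrt\rho$. Retain the first $k$ neurons with $T\le g_0\le2T$ and $\|g'\|\le2$. This event has probability at least $c$, so $m\ge Ck$ supplies enough neurons except with probability $e^{-ck}$.

The retained vectors lie in $\mathcal K$, and their Gram matrix has $\tau\le\rho/4$. By symmetry, their second moment is $\operatorname{diag}(\mu_0,\mu_1I/d)$, where $T^2\le\mu_0\le4T^2$ and
$$1\ge\mu_1\ge1-\tfrac14\mathbb E\|g'\|^4\ge\tfrac14 .$$
The net argument of Lemma 2 shows that the Gram matrix is reliably $\asymp$ this matrix.

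Append zero features, giving them columns of norm $1/k$ that are orthogonal to each other and to the existing columns. The result is a resting state.

**Step 1. Creating two nonlinear features.** Steer to $N_*$. In the next layer, use Lemma 2 with $h=1$ to retain $k$ linear neurons from the first $8k$.

From the next $k$ candidates, retain for each sign one neuron whose vector in (3) satisfies
$$1\le\pm\xi_1\le2,\qquad-\beta/2\le\xi_0\le0,\qquad\|\xi\|\le k .$$
Each event has probability at least $c$, so both neurons exist except with probability $2e^{-ck}$. Put $t_\pm=-\xi_0/(\beta|\xi_1|)\in[0,1/2]$. The activation of such a neuron is $\beta|\xi_1|k^{-1/2}\tilde p_\pm$, where
$$|\tilde p_\pm-p_\pm|\le3k\omega/\beta .$$

Let $\psi^+=(\psi,\tilde p_+,\tilde p_-)$. Since $p_+^2+p_-^2\le u^2\le9$, we have $\|\psi^+\|\le5$.

The new Gram matrix is block diagonal. Its first block is within a factor $4$ of $N_*^\top N_*$, and its two remaining entries lie in $[\beta^2/k,4\beta^2/k]$. Hence it has $\tau\le64\beta^2\le\rho$, and its spectrum lies in $[\omega^3,\omega^{-3}]$.

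**Step 2. Returning to $r$ features.** Put $\Lambda=\operatorname{diag}(1,k^{-2}I_{r-1})$. Steer to the matrix $N$ defined by $N\psi^+=(\Lambda M\psi^+,\omega\psi^+)$. Its Gram matrix is safe, because the first row of $M$ is $e_0^\top$ and so
$$\tau(N^\top N)\le36rk^{-4}+(r+2)\omega^2\le\rho .$$
The resulting activations are
$$z=Q_1\Lambda M\psi^++\omega Q_2\psi^+,\qquad Q=(Q_1,Q_2).$$

Any finite spanning set in $\mathbb R^r$ contains $r$ vectors in terms of which all its members have coefficients in $[-2,2]$, and these can be found in polynomial time [18]. Choose such a set $S$ among the rows of $Q_1$. Then $Q_1=BQ_{1,S}$ with $\|B\|\le2\sqrt{kr}$, so
$$\|Q_{1,S}^{-1}\|\le2\sqrt{2kr}\le k .$$

Prune the current layer further, keeping only $S$. Its activations are then exactly $A\psi^{\rm new}$, where
$$A=Q_{1,S}\Lambda,\qquad\psi^{\rm new}=M\psi^++\omega\Lambda^{-1}Q_{1,S}^{-1}Q_{2,S}\psi^+ .$$
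The last term has norm at most $8k^3\omega$. Together with the error of Step 1, the total is at most $k^4\omega$.

Finally, $A^\top A$ has spectrum in $[k^{-6},2]$. Its $00$ entry is at least $k^{-2}$, and its remaining trace is at most $2rk^{-4}$. It is therefore safe. ∎

## Appendix D. Proof of Theorem 1(b)

Run Steps 1 and 2 of the main proof, but finish by steering to $kN_*$ at layer $L-1$. A neuron of layer $L$ that is linear on $X$ then contributes
$$\zeta\,\big(\xi_0\psi_0+\beta\xi_1u+\omega\langle\tilde\xi,\psi\rangle\big)$$
to the output, where $\zeta\sim\mathcal N(0,1)$ is its rescaled output weight.

Say that a neuron has type $\pm$ if $\xi_0\in[1,2]$, $\pm\xi_1\in[1,2]$ and $\|\xi\|\le k$. Such neurons are linear on $X$, and each type has probability at least $c$. Pair neurons of opposite types. Given the $\xi$'s, the pairs contribute independent centered Gaussian vectors to the coefficients of $(\psi_0,u)$, with covariances between $cI$ and $CI$.

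We apply the second moment method for random subset sums, as in [19]. Take a group of $P=\Theta(\log(1/\varepsilon))$ pairs, with $P$ divisible by $8$. The Gilbert–Varshamov bound gives a family $\mathcal S$ of $e^{cP}$ subsets of size $P/2$, with $|S\setminus S'|\ge P/8$ for distinct members. Choose the constant in $P$ so that $|\mathcal S|\varepsilon^2\ge P$.

Let $Y$ count the members whose sum is within $\varepsilon/10$ of $(0,1)$. Each member does so with probability at least $c\varepsilon^2/P$. Conditionally on the vectors of another member, it does so with probability at most $C\varepsilon^2/P$. Hence
$$\mathbb P(Y>0)\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge\frac{c|\mathcal S|\varepsilon^2/P}{1+C|\mathcal S|\varepsilon^2/P}\ge c .$$

Except with probability $\delta/4$, the layer supplies $C\log(1/\delta)$ disjoint groups and one of them succeeds. Retain only the successful subset.

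By Markov's inequality, the sum of $|\zeta|$ over the layer is at most $8m/\delta$, except with probability $\delta/8$. On these events,
$$|f_D-u|\le0.3\,\varepsilon+24\,km\omega/\delta .$$
Together with (5), this gives $|f_D-F|\le\varepsilon$. ∎

## Appendix E. Proof of Theorem 2

We build a network of width $O(d)$ within $\varepsilon/2$ of $F$. A signed register $t$ is carried between layers as $\phi(t)-\phi(-t)$.

**Shifted grids.** Put $b=\lceil\log_2(4\sqrt d/\varepsilon)\rceil$ and $\theta=1/(2d+1)$. For a shift $j\in\{0,\dots,2d\}$, let $s_i=2^b(x_i+1)+j\theta$. Call $j$ *good* for $x$ if every $s_i$ has fractional part at most $1-\theta$. Each coordinate spoils at most one shift, so at least $d+1$ shifts are good.

**Reading bits.** The ramp $\chi(t)=\phi(t/\theta+1)-\phi(t/\theta)$ equals $1$ for $t\ge0$ and $0$ for $t\le-\theta$. Suppose $s\in[0,2^{p+1})$ has fractional part at most $1-\theta$. Then $\chi(s-2^p)$ is its leading binary digit. Subtracting that digit's value and repeating reads all the digits of $\lfloor s\rfloor$.

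For a good shift, read the digits of every $\lfloor s_i\rfloor$ and store them in one integer register by $T\leftarrow2T+\text{bit}$. The same procedure, applied to a copy of $T$, reads any stored bit.

**Running a circuit.** The NAND of bits $b_1,b_2$ is $1-\phi(b_1+b_2-1)$, and it can be stored in the same way. Thus a Boolean circuit with $S$ inputs and gates runs in $O(S^2)$ layers, with $O(1)$ extra registers and weights at most $2^{O(S)}$.

Use the circuit that evaluates $F$ at the grid point $(2^{-b}\lfloor s_i\rfloor-1)_i$ to accuracy $\varepsilon/4$ in fixed-point arithmetic. Target layers are $1$-Lipschitz, so $O(\log(n\ell/\varepsilon))$ digits suffice and $S=\mathrm{poly}(n,\ell,\log(1/\varepsilon))$. Convert its output bits to a real number. For a good shift, this number is within $\varepsilon/2$ of $F(x)$.

**Taking the median.** Process the shifts one after another and keep the $2d+1$ results. Sort them using $\max(s,t)=s+\phi(t-s)$ and $\min(s,t)=t-\phi(t-s)$. A majority of the shifts are good, so the median $\tilde F(x)$ is within $\varepsilon/2$ of $F(x)$ for every $x\in X$.

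After its matrices are normalized, $\tilde F/B$ belongs to $\mathcal F(O(d),\ell')$ for some $B\ge1$, where $\ell'$ and $\log B$ are $\mathrm{poly}(n,\ell,\log(1/\varepsilon))$. Apply Theorem 1(a) with accuracy $\varepsilon/(2B)$, and multiply both output scalars by $B$. ∎

## Appendix F. Proof of Theorem 3

Let $E\in\mathbb R^{d\times d}$ have zero first row, zero diagonal, and its other $(d-1)^2$ entries in $[0,1/(2d)]$. Then
$$F_E(x)=(8d)^{-1/2}\sum_i\phi\big(((I+E)x)_i\big)$$
belongs to $\mathcal F(d+1,1)$.

Put $x^i=(2e_i-\mathbf 1)/\sqrt d$, and $x^{ij}=x^i+e_j/(4\sqrt d)$ for $j\ne i$. These points lie in $X$, and only neuron $i$ is active at them. Therefore
$$F_E(x^1)-F_E(0)=\frac1{\sqrt8\,d},\qquad\frac{F_E(x^{ij})-F_E(x^i)}{F_E(x^1)-F_E(0)}=\frac{E_{ij}}4 .$$

For an $\varepsilon$-ticket, the corresponding ratio of values of $f_D$ is within $Cd\varepsilon$ of $E_{ij}/4$. This ratio does not depend on $\alpha$ or $\gamma$. So, for a fixed host, one mask determines every entry of $E$ up to $Cd\varepsilon$.

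Consequently there is a grid of at least $(c/(d^2\varepsilon))^{(d-1)^2}$ matrices, no two of which share a ticket. At most $2^{mL}$ of them have tickets, while in expectation at least half do. This proves the middle bound.

If $m<d$, the first layer is constant along some line through the origin. One of the two unit vectors on that line has a coordinate of at least $1/\sqrt d$. Thus $F_0$ varies along the line by at least $1/(\sqrt8d)>2\varepsilon$, and it has no ticket.

Finally, if all entries of some $W^l$ with $l\ge2$ are negative, then every mask outputs zero. Hence $(1-2^{-m^2})^{L-1}\ge1/2$, which gives $L\le1+2^{m^2}$. ∎
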